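# A Short Proof of the Gaussian Splitting Criterion for Two-Class Decision Trees on Data Streams

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Gaussian Decision Tree of Rutkowski, Jaworski, Pietruczuk and Duda splits a node when the difference of two sample information gains exceeds an explicit threshold. We give a short proof of the theorem behind this rule, with the original threshold and in the original setting: two classes, fixed binary partitions, independent identically distributed data, confidence $1-\delta>1/2$, and the large-sample limit. The difference of the gains is one sample mean plus a negligible remainder, and the variance of the averaged variable is at most 2. No Taylor expansion of the gain and no assumption on the class proportions is needed. The same decomposition shows that, under an explicit condition on the parameters, the test for two fixed splits has error probability at most $\delta$ at every sample size.

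**Index Terms**—Data stream, decision trees, information gain, Gaussian approximation, logarithmic loss

## 1 Introduction

A decision tree grown from a data stream must choose the attribute in each node after seeing finitely many elements. A splitting criterion says how large the observed advantage of one attribute over another must be before it can be trusted. For the information gain, such a criterion is Theorem 1 of Rutkowski, Jaworski, Pietruczuk and Duda [8]. Our contribution is as follows.

i) We prove that theorem from one elementary lemma and one application of the scalar Central Limit Theorem. Like the Gaussian approximation in [8], the statement concerns large samples. Our proof allows any dependence between the attributes, and it also justifies a smaller threshold.

ii) As a supplement, we bound the error probability of the test for two fixed splits at every sample size. For the parameters of both examples in [8], this removes the approximation altogether.

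We consider one node throughout. The elements $s_1,\dots,s_n$ reaching it are independent and have a common, fixed distribution. Each has attributes $a^1,\dots,a^D$ and a class $k\in\{1,2\}$. For every attribute, a partition of its values sends each element to a branch $b\in\{L,R\}$. The theorem of [8] uses the partition that is optimal for the distribution. We allow any partition that does not depend on the sample.

For attribute $a^i$, let $p^i_b$ be the probability of branch $b$, and let $p^i_{kb}$ be the conditional probability of class $k$ in that branch. The weighted entropy, in natural units, and the information gain, in bits, are

$$h_i=-\sum_{b,k}p^i_b\,p^i_{kb}\ln p^i_{kb},\qquad g_i=Ent-\frac{h_i}{\ln 2}. \tag{1}$$

Here $Ent$ is the entropy of the class in bits, and terms of zero weight are omitted. Replacing probabilities by sample fractions $\overline{p}^{\,i}_b$, $\overline{p}^{\,i}_{kb}$ gives $\overline{h}_i$, $\overline{Ent}$ and $\overline{g}_i$. Neither $Ent$ nor $\overline{Ent}$ depends on the attribute.

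Section 2 reviews earlier work. Section 3 contains the complete proof of the theorem. Section 4 treats finite samples, and Section 5 concludes.

## 2 Related Works

a) Domingos and Hulten [4] based their criterion on Hoeffding's inequality [5], although the sample information gain is not a mean of independent variables. Rutkowski et al. [9] used McDiarmid's inequality instead. De Rosa and Cesa-Bianchi [3] also controlled the bias, and noted that the class entropy can be ignored when splits are compared. The entropy thresholds of [3] and [9] have order $(\ln n)/\sqrt n$, so they do not give the theorem of [8]. Amoukou et al. [1] obtain anytime-valid tests for a different question, namely whether a split predicts better than the unsplit leaf under a bounded loss.

b) Jin and Agrawal [6] proposed a normal approximation, which was developed in [8]. The proof in [8], the only one of that theorem known to us, expands each gain in three estimated parameters. It then computes the partial derivatives and bounds their contributions to the variance separately, in equations (30)–(75) of that paper.

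Two of its steps need repair. First, the variances of two gains are added without a covariance term, although both gains come from the same sample. Second, inequality (69) of [8] asserts that $p\log_2^2(Cp)\le(\log_2^2e^2)/(Ce^2)$ on $[0,1]$. For $C=19$ and $p=1$, the two sides are about $18$ and $0.06$. Our proof uses neither step.

c) Several ideas used below are known. Treating a difference of maximized log-likelihoods as a mean of log-likelihood ratios is the idea of Vuong's test [10]. The asymptotic normality of the sample entropy goes back to Basharin [2]. The relative-entropy remainder and its chi-square bound appear in Paninski's analysis of the bias [7]. Zhao [11] bounded exponential moments of a log-likelihood uniformly over distributions. We assume none of these results. Our contribution is to combine the ideas with the bound (7) below, which replaces the whole variance calculation of [8].

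## 3 Main Result

For an element of class $k$ which attribute $a^i$ sends to branch $b$, define the logarithmic loss

$$U_i=-\ln p^i_{kb}.$$

This random variable is nonnegative, almost surely takes one of at most four finite values, and has mean $h_i$. Let $\overline{U}_i$ be its average over the sample, and put $\rho_i=\overline{U}_i-\overline{h}_i$.

**Lemma 1:** For every attribute $a^i$ and every $n\ge1$,

$$E\,e^{U_i}\le2,\qquad \rho_i\ge0,\qquad E\rho_i\le\frac2n. \tag{2}$$

*Proof:* We drop the index $i$. Each pair $(b,k)$ of positive probability contributes $p_bp_{kb}/p_{kb}=p_b$ to $E\,e^U$. There are two classes, so $E\,e^U\le2$.

Let $n_b$ be the number of sample elements in branch $b$. Grouping the elements by branch and class gives

$$n\rho=n_Ld_L+n_Rd_R,\qquad d_b=\sum_k\overline{p}_{kb}\ln\frac{\overline{p}_{kb}}{p_{kb}}, \tag{3}$$

with $d_b=0$ for an empty branch. Classes with $p_{kb}=0$ almost surely do not occur in branch $b$ and are omitted. For a nonempty branch, the inequalities $1-1/t\le\ln t\le t-1$ yield

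$$0\le d_b\le\sum_k\frac{\overline{p}_{kb}^{\,2}}{p_{kb}}-1=\sum_k\frac{(\overline{p}_{kb}-p_{kb})^2}{p_{kb}}.$$

Given $n_b\ge1$, the fraction $\overline{p}_{kb}$ has mean $p_{kb}$ and variance $p_{kb}(1-p_{kb})/n_b$. Hence $E[n_bd_b\mid n_b]\le\sum_k(1-p_{kb})\le1$, and (3) completes the proof. □

Let $z_{(1-\delta)}$ be the $(1-\delta)$-quantile of $N(0,1)$. The threshold of [8] is

$$\epsilon=z_{(1-\delta)}\sqrt{\frac{2Q(C)}{n}},\qquad Q(C)=\frac{\log_2^2e^2}{Ce^2}+\frac{\log_2^2e^2}{e^2}+\frac{\log_2e}{e}+\frac{\log_2^2(2C)}{4}. \tag{4}$$

In [8], $C$ bounds the ratio of the class proportions. Here it may be any positive number, because we use only

$$Q(C)>2.1>\log_2^2e. \tag{5}$$

To check (5), note that all four terms are nonnegative and the middle two sum to more than $1.6$. The first exceeds $0.5$ if $C\le2$, and the last is at least $1$ if $C\ge2$.

**Theorem 1:** In the setting of Section 1, let $C>0$ and $0<\delta<1/2$, and let $\epsilon$ be given by (4).

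(a) For any two attributes $a^x$ and $a^y$,

$$\limsup_{n\to\infty}\ \Pr\big((\overline{g}_x-\overline{g}_y)-(g_x-g_y)>\epsilon\big)\le\delta. \tag{6}$$

Thus, with asymptotic confidence at least $1-\delta$, the condition $\overline{g}_x-\overline{g}_y>\epsilon$ implies $g_x>g_y$.

(b) Suppose that the node is split on the attribute with the highest sample gain if its lead over the second highest exceeds $\epsilon$. Then the probability of splitting on an attribute whose true gain is not maximal tends to zero. In particular, it is below $\delta$ for large $n$.

*Proof:* Put $W=U_y-U_x$. Both losses are nonnegative, so $|W|\le\max(U_x,U_y)$. For $t\ge0$ we have $t^2\le e^t+e^{-t}-2\le e^t-1$. Therefore, by (2),

$$EW^2\le E\big(e^{|W|}-1\big)\le E\big(e^{U_x}-1\big)+E\big(e^{U_y}-1\big)\le2. \tag{7}$$

Let $\overline{W}$ be the sample mean of $W$. The class entropy cancels in a difference of gains, so

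$$(g_x-g_y)\ln2=EW,\qquad(\overline{g}_x-\overline{g}_y)\ln2=\overline{W}+\rho_x-\rho_y. \tag{8}$$

By (2), $E|\sqrt n(\rho_x-\rho_y)|\le4/\sqrt n\to0$. The Central Limit Theorem for $\overline{W}$ and Slutsky's lemma now give

$$\sqrt n\,\big[(\overline{g}_x-\overline{g}_y)-(g_x-g_y)\big]\ln2\ \longrightarrow\ \sigma Z \tag{9}$$

in distribution, where $Z$ is standard normal and $\sigma^2=\operatorname{Var}W\le2$.

By (5), the constant $c=\sqrt n\,\epsilon\ln2$ satisfies $c\ge\sqrt2\,z_{(1-\delta)}>0$. It is a continuity point of the distribution of $\sigma Z$, even if $\sigma=0$. So the probability in (6) converges to

$$\Pr(\sigma Z>c)\le\Pr\big(Z>z_{(1-\delta)}\big)=\delta.$$

Outside the event in (6) we have $g_x-g_y\ge\overline{g}_x-\overline{g}_y-\epsilon$. This proves (a).

For (b), relation (9) shows that $\Pr(\overline{g}_i\ge\overline{g}_j)\to0$ whenever $g_i<g_j$, and there are finitely many such pairs. □

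**Remark 1:** The proof is unchanged if $Q(C)$ is replaced by $\log_2^2e$. Theorem 1 therefore also holds for the smaller threshold

$$\epsilon_0=z_{(1-\delta)}\,(\log_2e)\sqrt{2/n}. \tag{10}$$

The wording of the theorem in [8] mentions neither the limit nor the condition $\delta<1/2$. Its proof replaces the sample gains by their normal limits, and it needs a nonnegative quantile when it enlarges the variance. The next example shows that neither qualification can simply be dropped.

**EXAMPLE 1**

Let the class and the branch of $a^x$ be independent fair coins. Independently of both, let $a^y$ send an element left with probability $q$. Then $g_x=g_y=0$.

For prime $n$, consider the event that both classes occur, both branches of $a^x$ occur, and $a^y$ sends every element left. Its probability is $(1-2^{1-n})^2q^n$, and on it $\overline{g}_y=0$. On this event we also have $\overline{g}_x>0$. Indeed, a zero gain would force $n$ to divide the product of a class count and a branch count, both between $1$ and $n-1$.

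a) If $\delta\ge1/2$, then $\epsilon\le0$. Taking $q=1$ makes the left side of (6) equal to $1$.

b) Take $q=0.99$, $n=3$, $C=19$ and $\delta=0.47$, so that $\epsilon<0.19$. On the event above, $\overline{g}_x\ge\log_23-4/3>0.25$. The test then errs with probability at least $\frac9{16}(0.99)^3>0.54>\delta$.

## 4 The Splitting Criterion for Finite Samples

This section is not needed for Theorem 1. It shows that (7) and (8) also give a guarantee without a limit.

We use the Chernoff–Hoeffding bound [5, Theorem 1]. Let $\overline p$ be the mean of $m$ independent Bernoulli variables with parameter $p\in(0,1)$, and let

$$d(q,p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}.$$

Then $e^{-m\,d(q,p)}$ bounds $\Pr(\overline p\ge q)$ for $p\le q\le1$, and it bounds $\Pr(\overline p\le q)$ for $0\le q\le p$.

Condition on $n_b=m\ge1$. On each side of $p_{1b}$, apply this bound to the nearest attainable fraction $q$ with $m\,d(q,p_{1b})>u$, if there is one. Since $d_b=0$ when $n_b=0$ or $p_{1b}\in\{0,1\}$, the terms of (3) satisfy

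$$\Pr(n_bd_b>u)\le2e^{-u},\qquad u>0. \tag{11}$$

**Theorem 2:** In the setting of Section 1, let $a^x$ and $a^y$ be fixed attributes with $g_x\le g_y$. For every $n\ge1$ and $\eta>0$,

$$\Pr(\overline{g}_x-\overline{g}_y>\eta)\le5e^{-n\eta^2/14}. \tag{12}$$

Consequently, the test with threshold (4) has error probability at most $\delta$ for every $n$, provided that $0<\delta<1/2$ and

$$Q(C)\,z_{(1-\delta)}^2\ge7\ln(5/\delta). \tag{13}$$

*Proof:* Sample gains lie in $[0,1]$, so we may assume $\eta\le1$. For $0<\lambda\le1/2$ and $t=|W|/2$,

$$e^{\lambda W}-1-\lambda W\le\sum_{r\ge2}\frac{(2\lambda t)^r}{r!}\le4\lambda^2(e^t-1-t)\le\frac{\lambda^2}2\big(e^{2t}-1\big).$$

The last step holds because $e^{2t}-1-8(e^t-1-t)$ vanishes at $0$ and has derivative $2(e^t-2)^2$. Since $EW\le0$, inequality (7) gives $E\,e^{\lambda W}\le1+\lambda^2\le e^{\lambda^2}$. Markov's inequality for $e^{\lambda n\overline W}$ then yields

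$$\Pr(\overline{W}>2\lambda)\le e^{-n\lambda^2}. \tag{14}$$

Suppose that $\overline{g}_x-\overline{g}_y>\eta$. By (8) and $\rho_y\ge0$, we have $\overline{W}+\rho_x>0.69\eta$. Hence either $\overline{W}>0.54\eta$, or one of the two terms $n_bd_b$ of $n\rho_x$ exceeds $0.075n\eta$. By (14) with $\lambda=0.27\eta$ and by (11), this has probability at most

$$e^{-0.0729n\eta^2}+4e^{-0.075n\eta}\le5e^{-n\eta^2/14}.$$

Taking $\eta=\epsilon$ gives the last assertion. □

**Remark 2:** The algorithm of [8] also selects partitions from the sample and repeats the test as elements arrive. A guarantee for a single test does not cover such repetition, as stressed in [1]. If a node has $N$ candidate pairs of an attribute and a partition, both issues are handled by the threshold

$$\eta_n=\sqrt{\frac{14}{n}\ln\frac{5Nn(n+1)}{\delta}}.$$

To see this, fix a candidate with maximal true gain. The node can be split on an inferior attribute only if some candidate leads the fixed one by more than $\eta_n$ for some $n$. By (12), this has probability at most $\sum_{n\ge1}\delta/(n(n+1))=\delta$.

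**EXAMPLE 2**

Condition (13) holds in the following settings of [8].

| Setting in [8] | $C$ | $\delta$ | $Q(C)z_{(1-\delta)}^2$ | $7\ln(5/\delta)$ |
|---|---|---|---|---|
| First example | 99 | $0.05$ | 43.9 | 32.2 |
| Second example | 49 | $0.05$ | 34.1 | 32.2 |
| Second experiment | 19 | $10^{-7}$ | 232.5 | 124.1 |

The second example of [8] asks how many elements make an observed difference of $0.2479$ pass a single test at $\delta=0.05$. It reports $4{,}345{,}300$ for the McDiarmid criterion and $1117$ for the Gaussian one. The finite-sample bound (12) requires $1050$ elements, and the asymptotic threshold (10) requires $184$.

## 5 Conclusions

For two classes, fixed binary partitions and independent identically distributed data, the Gaussian splitting criterion follows from two facts. A difference of sample gains is an average of differences of logarithmic losses, up to a remainder of expected size $O(1/n)$. The exponential of each loss has mean at most 2. Together they prove the large-sample theorem of [8] for every $\delta\in(0,1/2)$, without a bound on the class proportions. Under condition (13), the original threshold is also valid for a single test at every sample size.

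## References

[1] S. I. Amoukou, S. Mishra and M. Veloso, "Correcting split selection in online decision trees via anytime-valid inference", arXiv:2605.31239, 2026.

[2] G. P. Basharin, "On a statistical estimate for the entropy of a sequence of independent random variables", Theory of Probability and Its Applications, vol. 4, pp. 333-336, 1959.

[3] R. De Rosa and N. Cesa-Bianchi, "Confidence decision trees via online and active learning for streaming data", Journal of Artificial Intelligence Research, vol. 60, pp. 1031-1055, 2017. See also arXiv:1604.03278.

[4] P. Domingos and G. Hulten, "Mining high-speed data streams", Proc. 6th ACM SIGKDD Conference, pp. 71-80, 2000.

[5] W. Hoeffding, "Probability inequalities for sums of bounded random variables", Journal of the American Statistical Association, vol. 58, pp. 13-30, 1963.

[6] R. Jin and G. Agrawal, "Efficient decision tree construction on streaming data", Proc. 9th ACM SIGKDD Conference, 2003.

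[7] L. Paninski, "Estimation of entropy and mutual information", Neural Computation, vol. 15, pp. 1191-1253, 2003.

[8] L. Rutkowski, M. Jaworski, L. Pietruczuk and P. Duda, "Decision trees for mining data streams based on the Gaussian approximation", IEEE Transactions on Knowledge and Data Engineering, vol. 26, pp. 108-119, 2014.

[9] L. Rutkowski, L. Pietruczuk, P. Duda and M. Jaworski, "Decision trees for mining data streams based on the McDiarmid's bound", IEEE Transactions on Knowledge and Data Engineering, vol. 25, pp. 1272-1279, 2013.

[10] Q. H. Vuong, "Likelihood ratio tests for model selection and non-nested hypotheses", Econometrica, vol. 57, pp. 307-333, 1989.

[11] Y. Zhao, "An optimal uniform concentration inequality for discrete entropies on finite alphabets in the high-dimensional setting", arXiv:2007.04547, 2020.
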